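\documentclass[journal,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\lgg}{\log_2}
\newcommand{\bp}{\mathbf p}
\newcommand{\Ent}{\mathrm H}
\newcommand{\LF}{L_{\mathrm F}}
\newcommand{\LH}{L_{\mathrm H}}
\newcommand{\gap}{\operatorname{gap}}

\title{The Exact Worst-Case Gap Between\\ Binary Fano and Huffman Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fano's method builds a binary prefix code from the top down, by cutting the
sorted list of probabilities as evenly as possible. Huffman's method builds
an optimal code. We determine how much the first can lose against the
second. For every finite source, the expected length of the Fano code
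exceeds the optimum by less than $(7-2\sqrt2)/8\approx0.5214$ bits, and no
smaller constant works. If $p_1$ is the largest probability, the loss is
also less than $(3-2\sqrt2)/4+p_1\lgg(2/p_1)$. Both the constant and the
order of the second term are optimal as $p_1\to0$. We further show that, up
to an error $O(p_1^{1/3})$, the expected length of the Fano code is a sum of
one explicit term per symbol. It follows that for memoryless sources whose
log-probabilities have an irrational difference, Fano block codes stay about
$0.0285$ bits per block above the optimum as the block length grows. The
upper bounds come from comparing both codes with a concave potential in place
of the entropy.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Fano coding and its distance from the optimum}

\IEEEPARstart{T}{he} code of Fano \cite{Shannon48,Fano49} is obtained by a
greedy rule. One sorts the symbols by probability, cuts the list where the
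two parts have the most nearly equal mass, and repeats inside each part.
Huffman \cite{Huffman52} found the optimal construction shortly afterwards,
and it has been known since then that the greedy rule can fall short of it.
This paper finds the largest amount by which it can fall short.

For a source $\bp=(p_1,\dots,p_n)$ with $p_1\ge\cdots\ge p_n>0$, let
$\LF(\bp)$ and $\LH(\bp)$ be the expected lengths of the two codes, and put
\begin{equation}
  \gap(\bp)\ :=\ \LF(\bp)-\LH(\bp).
\end{equation}
Earlier analyses measure a code against the entropy $\Ent(\bp)$. For
Huffman codes, Gallager \cite{Gallager78} proved $\LH-\Ent\le p_1+\sigma$
with $\sigma=1-\lgg e+\lgg\lgg e\approx0.0861$, and Manstetten
\cite{Manstetten92} found the worst case for given $p_1$. Rissanen
\cite{Rissanen73} and Horibe \cite{Horibe77} bounded the cost of
weight-balanced trees, of which Fano trees are a special case. For the Fano
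redundancy $R:=\LF-\Ent$, Kraj\v{c}i, Liu, Mike\v{s}, and Moser
\cite{Krajci15} obtained $R\le1-p_n$. The closest earlier work is that of
Szewczyk \cite{Szewczyk26}, who proved
\begin{equation}\label{eq:prev}
  R\ <\ p_1+c_0,\qquad c_0:=4-\tfrac53\lgg5\approx0.1301,
\end{equation}
and $R<(1+c_0)/2\approx0.5651$ when $p_1<\tfrac12$. Since $\gap\le R$, these
are also upper bounds on the gap. We know of no better ones, and of no
earlier determination of the supremum of the gap.

Rueda and Oommen \cite{RuedaOommen04} reduce the gap in practice by
rearranging the Fano codewords. The name Shannon--Fano is also used for the
code with lengths $\lceil\lgg(1/p_i)\rceil$. That is a different code, and
its loss can approach a full bit \cite[Theorem~6.1]{CongeroZeger}.

\subsection{Main result}

Let
\begin{equation}\label{eq:consts}
\begin{aligned}
  \gamma\ &:=\ \frac{3-2\sqrt2}4\ \approx\ 0.042893,\\
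  \Gamma\ &:=\ \frac{1+\gamma}2\ =\ \frac{7-2\sqrt2}8\ \approx\ 0.521447 .
\end{aligned}
\end{equation}
We prove the following for binary codes and finite sources.
\begin{itemize}
\item The supremum of the gap over all sources is $\Gamma$, and it is not
  attained (Theorem~\ref{thm:main}). For a fixed $p_1\ge\tfrac12$ the
  supremum is $(1-p_1)\Gamma$ (Corollary~\ref{cor:half}).
\item Every source has $\gap<\gamma+p_1\lgg(2/p_1)$. No bound of Gallager's
  form $\gamma+cp_1$ holds, for any $c$ (Theorem~\ref{thm:small}).
\item Uniformly over all sources, $\LF=\sum_ip_iF(1/p_i)+O(p_1^{1/3})$,
  where $F$ is the function \eqref{eq:F} that gives the average codeword
  length of a uniform source (Theorem~\ref{thm:formula}). This yields the
  limiting gap of block codes for memoryless sources that satisfy an
  irrationality condition (Corollary~\ref{cor:block}).
\end{itemize}

\subsection{Motivation}

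No prefix code reaches the entropy in general, so the redundancy mixes two
losses. One is caused by integer codeword lengths, and every code pays it.
The other is caused by the greedy rule, and the gap measures it alone.
Szewczyk \cite[Section~IX-G]{Szewczyk26} points out that comparing her bound
with Gallager's does not control this second loss. In fact a sharper
redundancy bound would not give Theorem~\ref{thm:main}, because $R$ exceeds
$\Gamma$ for some sources with $p_1<\tfrac12$ (Section~\ref{ss:jump}).

We keep the general plan of \cite{Szewczyk26}: write the quantity to be
bounded as a sum over the nodes of the tree, use the near balance of each
cut, and strengthen the induction hypothesis by a negative term. What changes
is the benchmark. We replace the logarithm in the entropy by the least
concave majorant of $F$. Its linear pieces give a lower bound on $\LH$, and
its smoothness gives an upper bound on $\LF$.

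\subsection{Organization}

Section~\ref{sec:model} fixes the notation, quotes the earlier results that
we use, and defines the potential. Section~\ref{sec:struct} studies single
Fano splits. The theorems are stated in Section~\ref{sec:main}.
Section~\ref{sec:ind} contains the central induction, and
Section~\ref{sec:upper} derives the upper bounds on the gap from it.
Section~\ref{sec:formula} proves the formula for $\LF$.
Section~\ref{sec:disc} constructs the extremal sources and ends with open
questions. The appendix collects the numerical inequalities, which are
cited as (N1) to (N12).

\section{Model}\label{sec:model}

A \emph{block} is a nonempty list $B=(w_1,\dots,w_n)$ of weights
$w_1\ge\cdots\ge w_n>0$. Its \emph{mass} is $M_B=\sum_iw_i$. A \emph{source}
is a block of mass one with $n\ge2$.

\begin{definition}[Binary Fano code]
A block with one weight is a leaf. A block with $n\ge2$ weights has the
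children $B_L=(w_1,\dots,w_k)$ and $B_R=(w_{k+1},\dots,w_n)$, where $k$ is
the smallest index in $\{1,\dots,n-1\}$ that minimizes $|M_{B_L}-M_{B_R}|$.
The children are treated in the same way. The codeword length $\ell_i$ is
the depth of the leaf $w_i$.
\end{definition}

\subsection{Cost and spread}

The \emph{cost} of a block is $T(B):=\sum_iw_i\ell_i$, so $\LF(\bp)=T(\bp)$.
A leaf has cost zero, and otherwise
\begin{equation}\label{eq:Trec}
  T(B)\ =\ M_B+T(B_L)+T(B_R).
\end{equation}
We write $w_B^+=w_1$ and $w_B^-=w_n$ for the extreme weights, and
\begin{equation}
\begin{aligned}
  J_B&:=[w_B^-,w_B^+], & \Delta_B&:=w_B^+-w_B^-,\\
  t_B&:=\Delta_B/w_B^+, & x_B&:=M_B/w_B^+ .
\end{aligned}
\end{equation}
The intervals $J_B$ of disjoint blocks of one tree have disjoint interiors,
and $t_B$ does not increase from a block to its children. For $n\ge2$ let
$\delta_B:=M_{B_L}-M_{B_R}$. We drop the index $B$ when the block is clear,
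and abbreviate the indices $B_L,B_R$ to $L,R$.

\subsection{Example}

Take the weights $(5,5,5,3,3,3,3,3)$, divided by $30$. The first cut is
perfectly balanced, and the Fano lengths are $(2,3,3,3,3,3,4,4)$. Thus
$\LF=\tfrac{91}{30}$, while the fixed-length code has length $3$. Each half
is coded optimally, yet the Fano code is worse than no compression at all.
The constant $\gamma$ comes from larger sources of this kind.

\subsection{Earlier results}

\begin{lemma}\label{lem:known}
Let $\bp$ be a source.
\begin{enumerate}
\item[\textup{(a)}] \textup{\cite[Theorem~6]{Krajci15}} $R(\bp)\le1-p_n$.
\item[\textup{(b)}] \textup{\cite[Theorem~4]{Szewczyk26}}
  $R(\bp)\le p_1-p_n+c_0$.
\item[\textup{(c)}] \textup{\cite[Theorem~1]{Szewczyk26}} If
  $p_1\le\tfrac25$, then $R(\bp)<0.47$.
\item[\textup{(d)}] \textup{\cite{Johnsen80}} If $p_1>\tfrac25$, some
  optimal prefix code gives the first symbol a codeword of length one.
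\end{enumerate}
\end{lemma}

Parts (b) and (c) are weakened forms of the cited theorems. For $n\ge3$,
\cite[Theorem~4]{Szewczyk26} is (b) with a coefficient larger than $1$ in
front of $p_n$. For $n=2$ we have $R=1-h(p_1)\le p_1-p_2$, where $h$ is the
binary entropy. For (c), use \eqref{eq:prev} when $p_1<\tfrac13$. On
$[\tfrac13,\tfrac25]$ the cited bound is $1-h(p_1)+(1-p_1)(1+c_0)/2<0.459$.

\subsection{The functions $F$ and $G$}

For $x>0$ let
\begin{equation}\label{eq:F}
  F(x)\ :=\ \max_{j\in\mathbb Z}\Bigl(j+2-\frac{2^{j+1}}x\Bigr).
\end{equation}
The term $j$ attains the maximum for $2^j\le x\le2^{j+1}$. The following
facts are classical.

\begin{lemma}\label{lem:F}
We have $F(2x)=F(x)+1$, $0\le F(x)-\lgg x\le1$, and
$|F(x)-F(y)|\le2|\ln(x/y)|$. The lengths of a prefix code with $n$ words sum
to at least $nF(n)$.
\end{lemma}

\begin{proof}
The identity is a shift of $j$. On $[0,1]$ the function
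$F(2^y)-y=2-2^{1-y}-y$ is concave, vanishes at both ends, and is at most
$1$. The third claim follows from $1\le xF'(x)\le2$. All integers $\ell,j$
satisfy $\ell\ge j+2-2^{j+1-\ell}$. Summing over the codewords and using
Kraft's inequality gives the last claim.
\end{proof}

The function $F$ has a convex corner at each power of two. Put
\begin{equation}
\begin{aligned}
  \xi_-&:=2\sqrt2-2, & \xi_+&:=4-2\sqrt2,\\
  \lambda&:=\sqrt2+\gamma, & V&:=1+1/\sqrt2 .
\end{aligned}
\end{equation}
Then $\tfrac12<\xi_-<1<\xi_+<2\xi_-<2$ and $\xi_-+\xi_+=2$. We have
$F(x)=1-1/x$ on $[\tfrac12,1]$ and $F(x)=2-2/x$ on $[1,2]$, and
$1/\xi_-^2=2/\xi_+^2=\lambda$. Substitution shows that the line
$\lambda x-\sqrt2$ is tangent to $F$ at both $\xi_-$ and $\xi_+$, with
\begin{equation}\label{eq:Fxi}
  F(\xi_+)+F(\xi_-)=2\gamma,\qquad F(\xi_+)-F(\xi_-)=\tfrac12 .
\end{equation}
Define $G$ by $G(2x)=G(x)+1$ and
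\begin{equation}
  G(x)\ :=\
  \begin{cases}
    \lambda x-\sqrt2, & \xi_-\le x\le\xi_+,\\
    2-2/x, & \xi_+\le x\le2\xi_- .
  \end{cases}
\end{equation}

\begin{lemma}\label{lem:G}\leavevmode
\begin{enumerate}
\item[\textup{(i)}] $G$ is concave and continuously differentiable, and
  $G\ge F$.
\item[\textup{(ii)}] $G(x)\ge\lgg x+0.0428$ for all $x>0$.
\item[\textup{(iii)}] The function $v(x):=xG'(x)$ takes its values in
  $[V-\tfrac12,V]$, and $|v(x)-v(y)|\le V(1-x/y)$ for $x\le y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The pieces of $G$ are concave and meet with equal values and slopes. The
line $\lambda x-\sqrt2$ is tangent to both concave arcs of $F$ on
$[\tfrac12,2]$, so it lies above them.

(ii) The minimum of $\lambda x-\sqrt2-\lgg x$ is
$\lgg e-\sqrt2+\lgg(\lambda\ln2)$, which exceeds $0.0428$ by (N1). On the
other piece $G(x)-\lgg x$ is concave in $\lgg x$. It is therefore smallest at
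an endpoint, and the endpoints belong to linear pieces.

(iii) We have $v(2x)=v(x)$. On the first piece $v(x)=\lambda x$ rises from
$V-\tfrac12$ to $V$, and on the second $v(x)=2/x$ falls back. So $\ln v$ is
$1$-Lipschitz in $\ln x$, and the smaller of $v(x),v(y)$ is at least $x/y$
times the larger.
\end{proof}

\subsection{The potential and its recursion}

The \emph{potential} and the \emph{excess} of a block are
\begin{equation}
  \Phi(B):=\sum_iw_i\,G\Bigl(\frac{M}{w_i}\Bigr),\qquad
  E(B):=T(B)-\Phi(B).
\end{equation}
Let $\Phi_0$ and $E_0$ be the same quantities with $F$ in place of $G$. Then
$E\le E_0$. All four are homogeneous of degree one in the weights. By
\eqref{eq:Trec} and $G(2x)=G(x)+1$,
\begin{equation}\label{eq:Erec}
  E(B)\ =\ D(B)+E(B_L)+E(B_R),
\end{equation}
where
\begin{equation}\label{eq:D}
\begin{aligned}
  D(B)\ :=\ &\sum_{i\le k}w_i\Bigl[G\Bigl(\frac{M+\delta}{w_i}\Bigr)
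     -G\Bigl(\frac M{w_i}\Bigr)\Bigr]\\
  +&\sum_{i>k}w_i\Bigl[G\Bigl(\frac{M-\delta}{w_i}\Bigr)
     -G\Bigl(\frac M{w_i}\Bigr)\Bigr].
\end{aligned}
\end{equation}
The same recursion holds for $E_0$, with the term $D_0$ defined from $F$.

The next lemma is the usual Lagrangian relaxation of Kraft's inequality,
written in terms of $G$.

\begin{lemma}[Lower bound for all codes]\label{lem:dual}
Let a block of mass $M$ be coded by any prefix code, with lengths $\ell_i'$.
Then, for every $m>0$,
\begin{equation}
  \sum_iw_i\ell_i'\ \ge\ \sum_iw_i\,G\Bigl(\frac m{w_i}\Bigr)
  +\sqrt2\,M-\lambda m .
\end{equation}
In particular, $\LH(\bp)\ge\Phi(\bp)-\gamma$ for every source.
\end{lemma}

\begin{proof}
The concave function $G$ lies below the extension of each of its linear
pieces. So $G(x)\le\ell+\lambda2^{-\ell}x-\sqrt2$ for every integer $\ell$.
Take $x=m/w_i$ and $\ell=\ell_i'$, multiply by $w_i$, and sum, using
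$\sum_i2^{-\ell_i'}\le1$. The last claim is the case $m=M=1$.
\end{proof}

\section{Properties of Fano Splits}\label{sec:struct}

We start with a one-sided form of the balance property in
\cite[Lemma~4]{Szewczyk26}.

\begin{lemma}[Balance]\label{lem:bal}
If $B$ is cut after position $k$, then $-w_{k+1}\le\delta<w_k$. Moreover
$n_L\le n_R$, and each child $c$ satisfies $M_B\ge2M_c-w_c^+$.
\end{lemma}

\begin{proof}
If $\delta\ge w_k$, then $k\ge2$, and the cut after $k-1$ has difference
$\delta-2w_k$. It is at least as good and comes earlier. If
$\delta<-w_{k+1}$, then $B_R$ has at least two weights, and the cut after
$k+1$ is strictly better. Both are impossible. Next,
$(n_L-1)w_k\le M_L-w_k<M_R\le n_Rw_k$ gives $n_L\le n_R$. The last claim
follows from $2M_L=M+\delta$ and $2M_R=M-\delta$.
\end{proof}

Let $\mu_B:=\sum_iw_i^2/M_B\in J_B$ be the size-biased mean weight, and for
$n\ge2$ let
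\begin{equation}
  \Theta_B\ :=\ \mu_L-\mu_R\ \in\ [0,\Delta_B].
\end{equation}

\begin{lemma}[The term of one node]\label{lem:node}
For every block with $n\ge2$,
\begin{equation}\label{eq:node}
  D(B)\ \le\ \min\Bigl(\frac{|\delta|}4,\ \frac V2\,\Theta_B\Bigr)
  +\frac{V\delta^2}M .
\end{equation}
\end{lemma}

\begin{proof}
For a child $c$ let $v_c$ be the average of $v(M/w_i)$ over $i$ in $c$, with
probabilities $w_i/M_c$. Bounding $G$ in \eqref{eq:D} by its tangent at
$M/w_i$ gives
\begin{align*}
  D(B)\ &\le\ \frac\delta M\,(M_Lv_L-M_Rv_R)\\
  &=\ \frac\delta2\,(v_L-v_R)+\frac{\delta^2}{2M}\,(v_L+v_R).
\end{align*}
By Lemma~\ref{lem:G}(iii), $v_L+v_R\le2V$ and $|v_L-v_R|\le\tfrac12$. For
$i\le k<j$ we have $|\delta|\le w_i$, so the same lemma gives
\[
  |\delta|\,\bigl|v(M/w_i)-v(M/w_j)\bigr|\ \le\ V(w_i-w_j).
\]
Averaging over $i$ and $j$ yields $|\delta|\,|v_L-v_R|\le V\Theta_B$.
\end{proof}

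We shall use \eqref{eq:node} only down to blocks whose excess can be bounded
directly.

\begin{definition}
Let $B$ have $n$ weights, and let $j=\lfloor\lgg n\rfloor$. The block is
\emph{narrow} if $t<\tfrac12$ and $2^jt<2$. It is \emph{short} if
$t\ge\tfrac12$ and $x\le8$. It is \emph{closed} if it is narrow or short,
and \emph{open} otherwise.
\end{definition}

A block of equal weights, and in particular a leaf, is narrow.

\begin{lemma}[Narrow blocks]\label{lem:narrow}
A narrow block satisfies $T(B)\le MF(n)$, with equality if its weights are
equal. Furthermore
\begin{equation}\label{eq:narrow}
  E(B)\le E_0(B)\le2^{j+1}\bigl(\sqrt{w^+}-\sqrt{w^-}\bigr)^2\le1.38\,\Delta .
\end{equation}
\end{lemma}

\begin{proof}
We prove $T\le MF(n)$ by induction on $n$. The case $n=1$ is clear, and the
children of a narrow block are narrow. Let $n\ge2$. By Lemma~\ref{lem:bal},
$n_Lw^+\ge M_L\ge M_R-w_{k+1}\ge(n_R-1)w^-$, so
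\[
  n_L\ \ge\ (n_R-1)(1-t).
\]
If $n_R>2^j$, this gives $n_L>2^j-2$ and hence $n\ge2^{j+1}$, which is
false. If $n_L<2^{j-1}$, then $n_R>2^{j-1}$, and it gives $n_L>2^{j-1}-1$,
which is again false. Hence $2^{j-1}\le n_L\le n_R\le2^j$, and
$F(n_c)=j+1-2^j/n_c$ for both children. Therefore
\begin{align*}
  T(B)\ &\le\ (j+2)M-2^j\Bigl(\frac{M_L}{n_L}+\frac{M_R}{n_R}\Bigr)\\
  &\le\ (j+2)M-2^{j+1}\frac Mn\ =\ MF(n).
\end{align*}
The second step holds because the child with the larger mean weight has no
more weights than the other. For equal weights, Lemma~\ref{lem:F} gives the
reverse inequality.

By \eqref{eq:F}, $\Phi_0(B)\ge(j+2)M-2^{j+1}\mu_B$. With $\bar w=M/n$ we get
$E_0\le2^{j+1}(\mu_B-\bar w)$. Summing $(w^+-w_i)(w_i-w^-)\ge0$ gives
$\mu_B\le w^++w^--w^+w^-/\bar w$. Since
$\bar w+w^+w^-/\bar w\ge2\sqrt{w^+w^-}$, the middle inequality of
\eqref{eq:narrow} follows. Its right side equals
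$2^{j+1}t\Delta/(1+\sqrt{1-t})^2$, which is at most $1.38\Delta$ by (N3).
\end{proof}

\begin{lemma}[A rough bound]\label{lem:rough}
Every block satisfies $E(B)\le\Delta+0.0874M$. Every closed block satisfies
$E(B)\le2.4\Delta$.
\end{lemma}

\begin{proof}
A leaf has $E<0$. Otherwise rescale $B$ to a source and combine
Lemma~\ref{lem:known}(b), Lemma~\ref{lem:G}(ii) and (N2). A short block has
$M\le8w^+\le16\Delta$, and $1+16\cdot0.0874<2.4$. Narrow blocks are covered
by \eqref{eq:narrow}.
\end{proof}

\begin{lemma}[Open blocks]\label{lem:open}
Let $B$ be open.
\begin{enumerate}
\item[\textup{(i)}] If $t\ge\tfrac12$, then $x>8$. If $t<\tfrac12$, then
  $n\ge8$, $nt\ge2$ and $x\ge8-7t>\tfrac92$.
\item[\textup{(ii)}] $|\delta|\le M/6$.
\item[\textup{(iii)}] If $B$ is a child of $B'$, then
  $M_{B'}\ge\tfrac{16}9M_B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first claim is the definition. If $t<\tfrac12$, then $2^jt\ge2$
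forces $j\ge3$, and $M\ge w^++7w^-$.

(ii) If $t\ge\tfrac12$, then $|\delta|\le w^+<M/8$. Let $t<\tfrac12$, so that
$w^+<2w^-$. A cut with $k\le2$ would give
$M_R-w_{k+1}\ge5w^->M_L$, against Lemma~\ref{lem:bal}. If $k=3$ and
$\delta>0$, then $\delta\le3w^+-5w^-<w^-\le w_4$. In all other cases
$|\delta|\le w_4$ by Lemma~\ref{lem:bal}. Finally $M\ge4w_4+4w^->6w_4$.

(iii) By Lemma~\ref{lem:bal} and (i), $M_{B'}\ge(2-\tfrac29)M_B$.
\end{proof}

The quantity $\Theta$ can be as large as $\Delta$ at one node, but not at
consecutive levels.

\begin{lemma}[Two levels]\label{lem:two}
For every block $B$ with $n\ge2$,
\begin{equation}
  \Theta_B+\tfrac5{12}\sum_{c\ \mathrm{open}}\Theta_c\ \le\ \Delta_B ,
\end{equation}
where the sum is over the open children of $B$.
\end{lemma}

\begin{proof}
Let $B_L$ be open, and let its own left child have the fraction $a$ of its
mass and the size-biased mean $\mu'$. By Lemma~\ref{lem:open}(ii),
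$1-a\ge\tfrac5{12}$. Hence
$\tfrac5{12}\Theta_L\le(1-a)\Theta_L=\mu'-\mu_L\le w^+-\mu_L$. In the same
way $\tfrac5{12}\Theta_R\le\mu_R-w^-$ if $B_R$ is open. The three
nonnegative numbers $w^+-\mu_L$, $\Theta_B$ and $\mu_R-w^-$ add up to
$\Delta_B$.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{The worst case}

\begin{theorem}\label{thm:main}
Every source satisfies
\begin{equation}
  \LF(\bp)-\LH(\bp)\ <\ \Gamma\ =\ \frac{7-2\sqrt2}8 .
\end{equation}
There is a sequence of sources along which the left side tends to $\Gamma$.
\end{theorem}

\begin{corollary}\label{cor:half}
For $\tfrac12\le q<1$, the supremum of the gap over all sources with
$p_1=q$ is $(1-q)\Gamma$.
\end{corollary}

\subsection{Small probabilities}

\begin{theorem}\label{thm:small}
Every source satisfies
\begin{equation}\label{eq:small}
  \gap(\bp)\ <\ \gamma+p_1\lgg\frac2{p_1}.
\end{equation}
There is a sequence of sources with $p_1\to0$ and
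\begin{equation}\label{eq:smalllow}
  \gap(\bp)\ >\ \gamma+\frac1{50}\,p_1\lgg\frac1{p_1}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:formula}
There is an absolute constant $c$ such that every source satisfies
\begin{equation}
  \Bigl|\LF(\bp)-\sum_ip_i\,F(1/p_i)\Bigr|\ \le\ c\,p_1^{1/3}.
\end{equation}
\end{theorem}

So, on average, Fano's method charges a symbol of probability $p$ what it
would charge in a source whose probabilities all equal $p$.

\begin{corollary}\label{cor:block}
Let $\bp$ be a source for which some $\lgg(p_i/p_j)$ is irrational, and let
$\bp^N$ be the distribution of $N$ independent letters. As $N\to\infty$,
\begin{equation}
\begin{aligned}
  R(\bp^N)\ &\to\ \tfrac32-\lgg e\ \approx\ 0.0573,\\
  \gap(\bp^N)\ &\to\ 2-\lgg e-\lgg\lgg e\ \approx\ 0.0285 .
\end{aligned}
\end{equation}
\end{corollary}

\subsection{Outline of the proofs}

Lemma~\ref{lem:dual} gives $\gap\le\gamma+E$, so the task is to bound the
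excess $E$. The gap comes close to $\Gamma$ when $p_1$ is just below
$\tfrac12$ and $p_2$ is tiny. The Fano rule then puts the first two symbols
in the left half and spends two bits on the first symbol, which loses half a
bit. The right half can lose a further $\gamma/2$.

Two small terms decide whether $\Gamma$ can be exceeded. The optimal code
pays about $p_2\lgg(1/p_2)$ more than the Fano code for the second symbol.
The excess of the right half works in the other direction, and by
\eqref{eq:smalllow} it can have the same order. Hence an estimate of the
form $E=O(p_1\lgg(1/p_1))$ is not enough, and its constants matter.
Section~\ref{sec:ind} obtains the leading coefficient $0.73$, and
Section~\ref{sec:upper} shows that the first term then always wins.

\section{A Bound on the Excess}\label{sec:ind}

\subsection{Statement}

\begin{proposition}\label{prop:excess}
Let $B$ be a block with $q:=w^+/M\le\tfrac12$. Then
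\begin{equation}\label{eq:excess}
  E(B)\ \le\ w^+\Bigl(\lgg\frac1q+0.97\Bigr).
\end{equation}
If $q\le\tfrac1{64}$, then $E(B)\le w^+\bigl(0.73\lgg(1/q)+2.57\bigr)$.
\end{proposition}

The induction needs a finer statement. Let
\begin{equation}
  I(B)\ :=\ \int_{J_B}\Bigl(0.73\lgg\frac{M_B}y+1.7\Bigr)\,dy .
\end{equation}
Here $\lgg(M_B/y)$ is roughly the number of nodes in which the weights cross
the value $y$.

\begin{lemma}\label{lem:ind}
Every open block satisfies
\begin{equation}\label{eq:IH}
  E(B)\ \le\ I(B)+0.251\,\Theta_B-2.2\,\frac{(w_B^+)^2}{M_B}.
\end{equation}
\end{lemma}

The second term on the right allows us to use Lemma~\ref{lem:two}. The third
pays for the quadratic term in \eqref{eq:node}.

\subsection{The induction}

\begin{proof}[Proof of Lemma~\ref{lem:ind}]
We use induction on the number of weights, so \eqref{eq:IH} may be applied
to the open children of $B$. By homogeneity assume $w^+=1$. Then $M=x$,
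$\Delta=t$ and $|\delta|\le1$. Put
\[
  \psi(y)\ :=\ 0.73\lgg(x/y)+1.097 ,
\]
so that $\int_{J_B}\psi=I(B)-0.603\,t$. Let $J$ be $J_B$ with the intervals
$J_c$ of the open children removed.

\emph{Reduction.} Insert \eqref{eq:node}, with the term $V\Theta_B/2$, and
the induction hypothesis into \eqref{eq:Erec}. By (N4) and
Lemma~\ref{lem:two},
\[
  \Bigl(\frac V2-0.251\Bigr)\Theta_B
  +0.251\sum_{c\ \mathrm{open}}\Theta_c\ \le\ 0.603\,t .
\]
By Lemma~\ref{lem:open}(iii) and (N5), an open child has
$I(c)\le\int_{J_c}\psi$. So \eqref{eq:IH} follows from
\begin{equation}\label{eq:goal}
\begin{aligned}
  \frac{V\delta^2+2.2}x&-2.2\sum_{c\ \mathrm{open}}\frac{(w_c^+)^2}{M_c}\\
  &+\sum_{c\ \mathrm{closed}}E(c)\ \le\ \int_J\psi .
\end{aligned}
\end{equation}

We record two estimates. Since $\lgg(w/y)\ge(1-y/w)\lgg e$, every block $c$
satisfies
\begin{equation}\label{eq:logint}
  0.73\int_{J_c}\lgg\frac{w_c^+}y\,dy\ \ge\ 0.525\,t_c\Delta_c .
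\end{equation}
Next, every closed child satisfies
\begin{equation}\label{eq:spare}
  \int_{J_c}\psi\ \ge\ E(c)+1.1\,\Delta_c .
\end{equation}
For a narrow child this follows from \eqref{eq:narrow}, because
$x>\tfrac92$ and (N7) give $\psi>2.48$ on $J_B$. For a short child we have
$t\ge t_c\ge\tfrac12$, so $x>8$. By \eqref{eq:logint} the integral is then
at least $(2.19+1.097+0.2625)\Delta_c\ge3.5\Delta_c$, and
Lemma~\ref{lem:rough} applies.

We also have $\psi>1.1$ between the intervals of the two children. By
\eqref{eq:spare} and (N6), a sufficient condition for \eqref{eq:goal} is
therefore
\begin{equation}\label{eq:easy}
  \frac{3.91}x\Bigl(1-\sum_{c\ \mathrm{open}}(w_c^+)^2\Bigr)\ \le\ 1.1\,|J| .
\end{equation}
Here we used $2.2/M_c\ge3.91/x$ for open children, which follows from
Lemma~\ref{lem:open}(iii). Table~\ref{tab:cases} lists the five cases.

\begin{table}[t]
\renewcommand{\arraystretch}{1.2}
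\caption{The cases in the proof of Lemma~\ref{lem:ind}.}
\label{tab:cases}
\centering
\begin{tabular}{@{}clll@{}}
\toprule
case & children & further condition & we verify\\
\midrule
1 & $B_L$ open & none & \eqref{eq:easy}\\
2 & only $B_R$ open & none & \eqref{eq:easy}\\
3 & both closed & $t\ge\tfrac12$ & \eqref{eq:easy}\\
4 & both closed & $t<\tfrac12$, $n_R\ge8$ & \eqref{eq:hard}\\
5 & both closed & $t<\tfrac12$, $n_R\le7$ & \eqref{eq:hard}\\
\bottomrule
\end{tabular}
\end{table}

\emph{Case 1.} Since $w_L^+=1$, the left side of \eqref{eq:easy} is at most
zero.

\emph{Case 2.} Let $z=w_R^+$, so $|J|=1-z$. If $t\ge\tfrac12$, then $x>8$.
If $t<\tfrac12$, then $t_R<\tfrac12$, so $n_R\ge8$, and
Lemma~\ref{lem:bal} gives
\begin{equation}\label{eq:15}
  x\ \ge\ M_R+(M_R-w_R^+)\ \ge\ 15(1-t)\ >\ 7.5 .
\end{equation}
In both situations $3.91(1-z^2)/x\le7.82(1-z)/7.5\le1.1(1-z)$.

\emph{Case 3.} Here $x>8$ and $|J|=t\ge\tfrac12$, and $3.91/8<0.55$.

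In the last two cases both children are narrow and $J=J_B$. By
\eqref{eq:logint} for $B$, it is enough to show
\begin{equation}\label{eq:hard}
\begin{aligned}
  &\frac{V\delta^2+2.2}x+E(B_L)+E(B_R)\\
  &\qquad\le\ t\,(0.73\lgg x+1.097+0.525\,t).
\end{aligned}
\end{equation}

\emph{Case 4.} By \eqref{eq:narrow} the children contribute at most
$1.38\,t$. So \eqref{eq:hard} follows from
\begin{equation}\label{eq:case4}
  \frac{3.91}{xt}\ \le\ 0.73\lgg x+0.525\,t-0.283 .
\end{equation}
Inequality \eqref{eq:15} holds again, and $xt\ge nt(1-t)\ge2(1-t)$. If
$t\le\tfrac16$, then $xt\ge\tfrac53$ and $x\ge12.5$, and (N8) gives
\eqref{eq:case4}. If $t>\tfrac16$, then $xt\ge15t(1-t)\ge\tfrac{25}{12}$ and
$x>7.5$, and (N9) gives it.

\emph{Case 5.} Now $8\le n\le14$. Since $B$ is not narrow, $t\ge\tfrac14$.
Both children have at most seven weights, so \eqref{eq:narrow} gives
$E(B_L)+E(B_R)\le8(1-\sqrt{1-t})^2$. By Lemma~\ref{lem:open},
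$\delta^2/x\le\tfrac16$ and $x\ge8-7t$. Thus \eqref{eq:hard} holds if
$f(t)\ge0$, where
\begin{equation}\label{eq:f}
\begin{aligned}
  f(t)\ :=\ {}&t\,\bigl(0.73\lgg(8-7t)+1.097+0.525\,t\bigr)\\
  &-8\bigl(1-\sqrt{1-t}\bigr)^2-\frac{2.2}{8-7t}-\frac V6 .
\end{aligned}
\end{equation}
On $[\tfrac14,\tfrac12]$ the functions $t\lgg(8-7t)$ and $-1/(8-7t)$ are
concave. The remaining terms have second derivative
$1.05-4(1-t)^{-3/2}<0$. So $f$ is concave, and it is positive at both ends
by (N10).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:excess}}

Assume $M=1$, so $w^+=q$. Let $\tfrac1{64}\le q\le\tfrac12$. By
Lemma~\ref{lem:rough}, $E\le q+0.0874$. This implies \eqref{eq:excess},
because $q\lgg(1/q)-0.03q-0.0874$ is concave and is positive at
$\tfrac1{64}$ and at $\tfrac12$.

Let $q\le\tfrac1{64}$. By \eqref{eq:node}, $D(B)\le q(\tfrac14+\tfrac V{64})$.
Both children have mass at most $\tfrac{65}{128}$. Put
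\[
  \chi(y)\ :=\ 0.73\lgg\frac{65}{128\,y}+1.951 .
\]
Then $E(c)\le\int_{J_c}\chi$ for each child $c$. For an open child this is
Lemma~\ref{lem:ind} with $\Theta_c\le\Delta_c$. For a closed child it is
Lemma~\ref{lem:rough}, since $\chi>2.4$ on $(0,q]$. By \eqref{eq:Erec} and
(N11),
\[
  E(B)\le q\Bigl(\frac14+\frac V{64}\Bigr)+\int_0^q\chi
  \le q\Bigl(0.73\lgg\frac1q+2.57\Bigr).
\]
This implies \eqref{eq:excess}, because $0.27\lgg(1/q)\ge1.62$. \qed

\section{Upper Bounds on the Gap}\label{sec:upper}

\subsection{Proof of \eqref{eq:small}}

If $p_1\le\tfrac12$, combine $\gap\le\gamma+E(\bp)$ with \eqref{eq:excess}.
If $p_1>\tfrac12$, then $\gap\le R<1\le p_1\lgg(2/p_1)$ by
Lemma~\ref{lem:known}(a). \qed

\subsection{The upper bound in Theorem~\ref{thm:main}}

We use induction on $n$. The gap is zero for $n=2$, so let $n\ge3$. If
$p_1\le\tfrac25$, then $\gap\le R<0.47$ by Lemma~\ref{lem:known}(c). Assume
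$p_1>\tfrac25$. By Lemma~\ref{lem:known}(d),
\begin{equation}\label{eq:Hroot}
  \LH(\bp)\ =\ 1+\sum_{i\ge2}p_i\ell_i' ,
\end{equation}
where the $\ell_i'$ are the lengths of an optimal code for
$(p_2,\dots,p_n)$. Let the Fano root be cut after position $k$.

\emph{Case $k=1$.} Both codes begin with the same split. With
$\bp'=(p_2,\dots,p_n)/(1-p_1)$,
\begin{equation}\label{eq:gaprec}
  \gap(\bp)\ =\ (1-p_1)\gap(\bp'),
\end{equation}
and the induction hypothesis applies.

\emph{Case $k\ge2$.} Let $S=(p_2,\dots,p_k)$ have mass $s$, and let
$Q=(p_{k+1},\dots,p_n)$ have mass $m$. By Lemma~\ref{lem:bal},
$\delta=2(p_1+s)-1<p_k\le s$. Hence
\begin{equation}\label{eq:ssmall}
  s<1-2p_1<\tfrac15,\qquad m=1-p_1-s>p_1>2s .
\end{equation}
The left child is cut directly after $p_1$. Indeed, a cut after position
$i\ge2$ would have a difference of at least $p_1+p_i-s>p_i$. Therefore
\[
  \LF(\bp)\ =\ 1+\frac{1+\delta}2+T(S)+T(Q).
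\]
Lemma~\ref{lem:known}(a), applied to the rescaled block $S$, gives
\[
  T(S)\ \le\ \sum_{i=2}^kp_i\lgg\frac s{p_i}+s-p_k ,
\]
and this is also true if $S$ is a leaf. Apply Lemma~\ref{lem:dual} to
\eqref{eq:Hroot} with the parameter $m$, and use Lemma~\ref{lem:G}(ii) for
the symbols of $S$. By (N12),
\[
  \LH(\bp)\ \ge\ 1+\Phi(Q)-\gamma m+\sum_{i=2}^kp_i\lgg\frac m{p_i}+1.457\,s .
\]
Put $\eta(y):=y\,(\lgg(m/y)+0.457)$. Subtracting, and using
$m=(1-\delta)/2$, we obtain
\begin{equation}\label{eq:final}
  \gap(\bp)\ \le\ \Gamma+\frac{1-\gamma}2\,\delta+E(Q)-p_k-\eta(s).
\end{equation}
By (N12), $\eta$ is increasing on $(0,m/2]$ and
$(1-\gamma)\delta/2\le0.48\,p_k$. Since $p_{k+1}\le p_k\le s<m/2$,
Proposition~\ref{prop:excess} applies to $Q$ and gives
\[
  E(Q)\ \le\ \eta(p_{k+1})+0.513\,p_{k+1}\ \le\ \eta(s)+0.513\,p_k .
\]
So \eqref{eq:final} yields $\gap(\bp)\le\Gamma-0.007\,p_k<\Gamma$. \qed

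\section{The Length of the Fano Code for Small Probabilities}\label{sec:formula}

\subsection{Proof of Theorem~\ref{thm:formula}}

We must show $|E_0(\bp)|=O(p_1^{1/3})$. Every block satisfies $|E_0|\le M$.
Indeed, by Lemmas~\ref{lem:known}(a) and~\ref{lem:F}, both $T$ and $\Phi_0$
exceed $\sum_iw_i\lgg(M/w_i)$ by an amount in $[0,M]$. So we may assume
$X:=p_1^{-1/3}\ge2$.

Descend from the root, and stop at each block with $x_B\le X$. Let
$\mathcal U$ be the set of blocks that were split and $\mathcal S$ the set
at which we stopped. Then
\[
  E_0(\bp)\ =\ \sum_{B\in\mathcal U}D_0(B)+\sum_{B\in\mathcal S}E_0(B).
\]

Let $B\in\mathcal U$. Since $|\delta|\le w^+<M/2$, its children have mass at
most $\tfrac34M$, and Lemma~\ref{lem:F} gives
$|D_0(B)|\le4|\delta|\le4\mu_B+4\Delta_B$. The blocks of $\mathcal U$ that
contain symbol $i$ form a chain and have mass greater than $Xp_i$. Summing
a geometric series,
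\[
  \sum_{B\in\mathcal U}\mu_B
  \ =\ \sum_ip_i\sum_{B\in\mathcal U,\ B\ni i}\frac{p_i}{M_B}\ \le\ \frac4X .
\]
For fixed $y$, the blocks of $\mathcal U$ with $w_B^-<y\le w_B^+$ also form
a chain, and their masses lie in $[y,1]$. Hence
\[
  \sum_{B\in\mathcal U}\Delta_B\ \le\ \int_0^{p_1}\Bigl(1+\log_{4/3}\frac1y\Bigr)dy
  \ =\ O\Bigl(p_1\lgg\frac1{p_1}\Bigr).
\]

Let $B\in\mathcal S$. If $t\ge1/(2X)$, then $|E_0(B)|\le M\le2X^2\Delta$.
Otherwise $n\le X/(1-t)\le2X$ and $nt<1$, so $B$ is narrow and
$E_0(B)\le1.38\Delta$. For the other direction, Lemma~\ref{lem:F} gives
\begin{align*}
  T(B)\ &\ge\ w^-nF(n)\ \ge\ (M-n\Delta)F(n),\\
  \Phi_0(B)\ &\le\ MF(n)+2M\ln\frac1{1-t}\ \le\ MF(n)+4X\Delta .
\end{align*}
Thus $|E_0(B)|=O(X^2\Delta_B)$ for all $B\in\mathcal S$, and
$\sum_{B\in\mathcal S}\Delta_B\le p_1$. The total is
$O(1/X+p_1\lgg(1/p_1)+X^2p_1)=O(p_1^{1/3})$. \qed

\subsection{Proof of Corollary~\ref{cor:block}}

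Let $P$ be the probability of a random word of length $N$. For every integer
$r\ne0$ the assumption gives $|\sum_jp_je^{2\pi\mathrm ir\lgg p_j}|<1$. So
the Fourier coefficients of $\lgg P$ modulo one tend to zero, and its
distribution tends to the uniform one. The largest word probability also
tends to zero. By Theorem~\ref{thm:formula},
\[
  R(\bp^N)\ \to\ \int_0^1\bigl(2-2^{1-y}-y\bigr)\,dy\ =\ \tfrac32-\lgg e .
\]

For the optimal code we round the ideal lengths at a threshold, as in the
generalized Shannon code of Drmota and Szpankowski \cite{DrmotaSzp04}. Fix
$\Lambda>0$. Give a word of probability $P$ the integer length $\ell$ for
which $U:=\lgg(\Lambda2^{-\ell}/P)\in(0,1]$. Then $U$ is asymptotically
uniform. So the expected length minus the entropy is
$\lgg\Lambda-\mathbb E\,U\to\lgg\Lambda-\tfrac12$, and the Kraft sum is
$\mathbb E\,2^U/\Lambda\to(\lgg e)/\Lambda$. For $\Lambda>\lgg e$ and large
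$N$ these lengths belong to a prefix code.

Conversely, this $\ell$ minimizes $P\ell+\Lambda2^{-\ell}$ over the integers.
By Kraft's inequality, every prefix code has redundancy at least
$\lgg\Lambda-\mathbb E\,U+\mathbb E\,2^U-\Lambda$. Take $\Lambda=\lgg e$
here, and let $\Lambda\downarrow\lgg e$ in the construction. This gives
$\LH(\bp^N)-\Ent(\bp^N)\to\lgg\lgg e-\tfrac12\approx0.0288$, and the claim
follows. \qed

The value $\tfrac32-\lgg e$ is reported in \cite{Szpankowski00} as the
limiting redundancy of Huffman block codes for binary memoryless sources in
the irrational case. The explicit code above has smaller redundancy, so this
value cannot be the limit for an optimal code. Corollary~\ref{cor:block}
shows that it is the limit for the Fano code.

\section{Lower Bounds and Discussion}\label{sec:disc}

\subsection{Sources with large gap}

We complete the proof of Theorem~\ref{thm:main}. For large $r$ let
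$N_1=\lfloor\xi_-2^{r-1}\rfloor$ and $N_2=2^r-N_1$. Let $Q$ consist of $N_1$
weights $u:=1/(2N_1)$ followed by $N_2$ weights $1/(2N_2)$. It has mass one,
and its Fano cut separates the two runs. By Lemma~\ref{lem:narrow} and
\eqref{eq:Fxi},
\begin{equation}
\begin{aligned}
  T(Q)-r\ &=\ \tfrac12F\Bigl(\frac{N_1}{2^{r-1}}\Bigr)
   +\tfrac12F\Bigl(\frac{N_2}{2^{r-1}}\Bigr)\\
  &\to\ \gamma\qquad(r\to\infty).
\end{aligned}
\end{equation}
Now take the source
\begin{equation}\label{eq:extremal}
  \bp\ =\ \tfrac12\,(1-u,\ u,\ Q).
\end{equation}
The cut after its second symbol is perfectly balanced, so
$\LF(\bp)=\tfrac12(3+T(Q))$. There is a prefix code with length $1$ for the
first symbol, length $r+2$ for the next two, and length $r+1$ for the
remaining $2^r-1$ symbols. Hence $\LH(\bp)\le\tfrac12(2+r+(r+2)u)$, and
\[
  \gap(\bp)\ \ge\ \tfrac12\bigl(1+T(Q)-r-(r+2)u\bigr)\ \to\ \Gamma .
\]
Together with Section~\ref{sec:upper} this proves Theorem~\ref{thm:main}.
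\qed

\begin{proof}[Proof of Corollary~\ref{cor:half}]
For $p_1\ge\tfrac12$, \eqref{eq:ssmall} rules out $k\ge2$. So
\eqref{eq:gaprec} holds whenever $n\ge3$. Every source can occur as $\bp'$,
and Theorem~\ref{thm:main} gives the claim.
\end{proof}

\subsection{The logarithmic factor}

We prove \eqref{eq:smalllow} by building a tree in which a small imbalance
is harmful at many consecutive levels. Let $m$ be large and even, and let
$r=3m$. Put $\varepsilon_j=(-1)^j/6$ for $6\le j\le m$, and $\varepsilon_j=0$
for $m<j\le r$. For $6\le j<r$ let
\[
  e_j:=\varepsilon_{j+1}-\varepsilon_j,\qquad M_j:=2^j+e_j .
\]
Let $B_6$ consist of $64$ equal weights of total mass $64+\varepsilon_6$. We
obtain $B_{j+1}$ by attaching to $B_j$ a run of $N_j$ equal weights of total
mass $M_j$, as follows.
\begin{itemize}
\item For odd $j<m$ the run goes on the right, and
  $N_j=\lfloor\xi_+M_j\rfloor-2$.
\item For all other $j<r-1$ it goes on the left, and
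  $N_j=\lceil\xi_-M_j\rceil+2$.
\item For $j=r-1$ it goes on the right, and $N_j$ is chosen so that $B_r$
  has exactly $2^r$ weights.
\end{itemize}
Then $B_j$ has mass $2^j+\varepsilon_j$. The block $B_{r-1}$ has
$\xi_-2^{r-1}+O(2^m)$ weights, so $N_{r-1}=\xi_+2^{r-1}+O(2^m)$.

\emph{The list is sorted.} The reciprocal weight $N_j/M_j$ of a left run
exceeds $\xi_-$ by an amount in $[2/M_j,3/M_j)$. For a right run with $j<m$
it is below $\xi_+$ by an amount in the same interval. Since
$M_{j+1}\ge\tfrac32M_j$, the left runs become heavier and the right runs
lighter as $j$ grows, and the weights of $B_6$ lie between them. The last
run has reciprocal weight $\xi_++O(2^{-2m})$, so it is the lightest. All
weights lie in $(0.8,1.21)$.

\emph{The Fano tree follows the construction.} The masses of $B_j$ and of
the run attached to it differ by at most $\tfrac12$. Moving the cut changes
this difference by more than $1.6$. So the cut of $B_{j+1}$ separates the
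run from $B_j$.

\emph{The cost.} The run with index $j$ has its root at depth $r-j$, and the
leaves of $B_6$ have depth $r$. By Lemma~\ref{lem:narrow},
\[
  T(B_r)-r2^r\ =\ \sum_{j=6}^{r-1}(2^j+e_j)\,F(N_j/2^j).
\]
The ratio $N_j/2^j$ is within $O(2^{-j})$ of $\xi_-$ for left runs and of
$\xi_+$ for right runs, except that the error is $O(2^{-2m})$ for $j=r-1$.
At these two points $F$ agrees with $\lambda x-\sqrt2$ up to a quadratic
error. Hence
\begin{align*}
  \sum_j2^jF(N_j/2^j)\ &=\ \sum_j\bigl(\lambda N_j-\sqrt2\,2^j\bigr)+O(1)\\
  &=\ \gamma2^r+O(1).
\end{align*}
For $j<m$ we have $e_j=\tfrac13$ on right runs and $e_j=-\tfrac13$ on left
runs, and $e_j=0$ for $j>m$. By \eqref{eq:Fxi},
$\sum_je_jF(N_j/2^j)=m/12+O(1)$.

The source $\bp=B_r/2^r$ has $2^r$ symbols, so $\LH(\bp)\le r$. Therefore
\[
  \gap(\bp)\ \ge\ \gamma+2^{-r}\bigl(m/12-O(1)\bigr).
\]
Since $2^{-r}<p_1<1.21\cdot2^{-r}$, we have
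$p_1\lgg(1/p_1)<3.63\,m2^{-r}$. As $3.63/50<1/12$, this proves
\eqref{eq:smalllow} for large $m$ and completes the proof of
Theorem~\ref{thm:small}. \qed

\subsection{The discontinuity at one half}\label{ss:jump}

The sources \eqref{eq:extremal} have $p_1\uparrow\tfrac12$. At
$p_1=\tfrac12$ the supremum of the gap is only $\Gamma/2$, so it is
discontinuous there.

The largest redundancy for given $p_1$ is discontinuous as well. In
\eqref{eq:extremal}, replace $Q$ by $N$ weights $u=1/N$. Then
\[
  R(\bp)\ =\ \tfrac12\bigl(1+F(N)-\lgg N-h(1/N)\bigr),
\]
which tends to $(1+\sigma)/2\approx0.5430$ along
$N=\lfloor2^j\ln2\rfloor$. At $p_1=\tfrac12$ the supremum of $R$ is
$\tfrac12$ \cite[Theorem~2]{Szewczyk26}. This disproves two conjectures in
\cite[Section~IX-D]{Szewczyk26}, namely that the largest redundancy is
continuous in $p_1$ and that it tends to $\tfrac12$ as $p_1\uparrow\tfrac12$.

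\subsection{Open questions}

\begin{enumerate}
\item[\textup{(a)}] What is the supremum of the ratio $\LF/\LH$? The sources
  \eqref{eq:extremal} have growing entropy, so they do not answer this.
\item[\textup{(b)}] What is the supremum of the gap for a fixed
  $p_1<\tfrac12$?
\item[\textup{(c)}] What is the best coefficient of $p_1\lgg(1/p_1)$ in
  Theorem~\ref{thm:small} as $p_1\to0$? By \eqref{eq:smalllow} and
  Proposition~\ref{prop:excess} it lies between $0.02$ and $0.73$.
\item[\textup{(d)}] Can the error in Theorem~\ref{thm:formula} be lowered to
  $O(p_1\lgg(1/p_1))$?
\end{enumerate}

\appendices
\section{Numerical Inequalities}

Table~\ref{tab:num} lists the inequalities between constants that the proofs
cite. Each is a single evaluation of logarithms and square roots. The
function $f$ is defined in \eqref{eq:f}.

\begin{table*}[t]
\renewcommand{\arraystretch}{1.2}
\caption{Numerical inequalities.}
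\label{tab:num}
\centering
\begin{tabular}{@{}lll@{}}
\toprule
label & inequality & used in\\
\midrule
(N1) & $\lgg e-\sqrt2+\lgg(\lambda\ln2)=0.04282\ldots>0.0428$ & Lemma~\ref{lem:G}\\
(N2) & $c_0-0.0428=0.08731\ldots<0.0874$ & Lemma~\ref{lem:rough}\\
(N3) & $4/(1+1/\sqrt2)^2=1.372\ldots<1.38$ & Lemma~\ref{lem:narrow}\\
(N4) & $V/2-0.251=0.6025\ldots<0.603$, and $0.251<\tfrac5{12}\cdot0.603=0.25125$ & Lemma~\ref{lem:ind}\\
(N5) & $0.73\lgg\tfrac{16}9=0.6059\ldots>0.603$ & Lemma~\ref{lem:ind}\\
(N6) & $V+2.2=3.907\ldots<3.91<\tfrac{16}9\cdot2.2=3.911\ldots$ & Lemma~\ref{lem:ind}\\
(N7) & $0.73\lgg4.5+1.097=2.681\ldots>2.48$ & Lemma~\ref{lem:ind}\\
(N8) & $0.73\lgg12.5-0.283=2.377\ldots>2.346=\tfrac35\cdot3.91$ & Case 4\\
(N9) & $0.73\lgg7.5+0.525/6-0.283=1.926\ldots>1.8768=\tfrac{12}{25}\cdot3.91$ & Case 4\\
(N10) & $f(\tfrac14)=0.0094\ldots>0$, and $f(\tfrac12)=0.0120\ldots>0$ & Case 5\\
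(N11) & $\tfrac14+\tfrac V{64}+0.73\lgg\tfrac{65e}{128}+1.951=2.567\ldots<2.57$ & Proposition~\ref{prop:excess}\\
(N12) & $\sqrt2+0.0428>1.457>\lgg e=1.442\ldots$, and $(1-\gamma)/2=0.478\ldots<0.48$ & Section~\ref{sec:upper}\\
\bottomrule
\end{tabular}
\end{table*}

\end{document}
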